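# ORACLE EFFICIENT ESTIMATORS THAT DOMINATE LEAST SQUARES IN LARGE STABLE VECTOR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in large vector autoregressions an oracle efficient estimator can have a smaller finite sample risk than least squares throughout a class of models. The models have a fixed stability margin and well conditioned errors that are Gaussian or Lipschitz functions of Gaussian vectors. They need not be sparse. If the number $n$ of parameters per equation satisfies $C\log T\le n<T$, a simple filter, whose constants depend on the class, turns any estimator into one whose mean square error is strictly below that of least squares in every equation. The filter preserves oracle efficiency when $n/\log T\to\infty$ and $o(n)$ coefficients are active.

For Gaussian errors, large $n$ and small $n/T$, a second filter gives strict domination in the risk of forecasting an independent realization. In this range we also find the limit to selection accuracy. An estimator that dominates least squares must include an irrelevant variable in a sparse equation with probability at least $\exp\{-n(1-\log 2)/2-o(n)\}$, and the exponent is sharp.

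*Key words:* Vector autoregression, adaptive Lasso, group Lasso, oracle property, Hodges' estimator, Stein phenomenon, forecasting.

*JEL classifications:* C13, C32, C53.

## 1. Introduction

An estimator is oracle efficient if it sets the irrelevant coefficients to zero and estimates the others as well as least squares in the true model would. Zou (2006) and Wang and Leng (2008) established this property for the adaptive Lasso and the adaptive group Lasso. Callot and Kock (2013) did so in the vector autoregression

$$y_t=\sum_{l=1}^pB_ly_{t-l}+e_t, \tag{1}$$

where $y_t$ is $N\times1$ and $N$ and $p$ are fixed. Lasso-type estimators in growing systems were studied by Kock and Callot (2015) and Basu and Michailidis (2015).

Callot and Kock (2013) attach two warnings to their results. The first is the theorem of Leeb and Pötscher (2008). In a model of fixed dimension, every estimator that finds the zeros with probability tending to one has a maximal scaled mean square error that diverges, while that of least squares is bounded. Yang (2005) proves a related conflict for prediction. The second warning is empirical. With 263 parameters per equation and 430 observations, the adaptive estimators forecast well for some series and far worse than the least squares benchmark for others. Both warnings raise the same question. Must an oracle efficient estimator of a large VAR do worse than least squares somewhere?

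We show that it need not, within any class of models with a fixed stability margin and well conditioned, Gaussian-like errors. Let $n=Np$. We prove the following.

1. If $C\log T\le n<T$, any estimator can be filtered so that its mean square error is strictly smaller than that of least squares in every equation of every model in the class. For $n/\log T\to\infty$, an oracle efficient estimator of a sparse equation passes the filter unchanged with probability tending to one.
2. If the errors are Gaussian, $n$ is large and $n/T$ is small, strict domination also holds for the forecast risk. The filter used here requires no knowledge of the class.
3. In the latter setting, the best error exponent of model selection compatible with a maximal risk of $\rho\ge1$ times that of least squares is $\{\rho-\log(1+\rho)\}/2$.

The closest positive results concern the Gaussian location model, where James and Stein (1961) improved on least squares. George (1986) shrinks towards several subspaces at once. Zhou and Hwang (2005) and Maruyama (2014) construct minimax estimators that produce exact zeros, but do not establish selection consistency. Hansen (2016) finds that the Lasso does not dominate least squares. Consistent selection has been reconciled with minimax *rates* by removing part of the parameter space (Casella and Consonni, 2009), by cumulating the risk (van Erven et al., 2012) and in sparse classes (Song and Cheng, 2018). We know of no earlier oracle efficient estimator that dominates least squares in a dynamic model.

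The dynamics are the main difficulty. A rule that chooses between a sparse estimate and least squares sometimes chooses wrongly, and domination requires a strictly positive gain that pays for these mistakes. In the location model such gains come from the identity of Stein (1981). In a VAR each error enters all later regressors. Least squares is then biased, and when $n$ is proportional to $T$ even single coefficients can be inconsistent (Mikusheva and Sølvsten, 2024). We give two sources of gain that survive this feedback. One is a martingale identity that holds for all $n$ and needs no Gaussianity. The other is a shrinkage function whose growth is chosen to outweigh the feedback terms in Gaussian integration by parts.

The word filter refers to the insanity filter of Swanson and White (1995), which Callot and Kock (2013) apply to their forecasts. Switching between two estimates on the basis of a confident comparison of their losses is also the idea behind the c-values of Trippe et al. (2023).

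Section 2 sets up the model. Section 3 treats the mean square error, and Section 4 applies the result to the adaptive group Lasso. Section 5 is about forecasting and Section 6 concludes. The proofs are in the appendix.

## 2. Model and notation

We observe $y_{1-p},\dots,y_T$ from the stationary solution of (1). Put $Z_t=(y_{t-1}',\dots,y_{t-p}')'\in\mathbb R^n$, and let $\mathbf B$ be the companion matrix, so that $Z_{t+1}=\mathbf BZ_t+(e_t',0')'$. All results hold equation by equation. We therefore fix an equation $i$ and write it as

$$Y=Z\beta+\epsilon, \tag{2}$$

where $Y_t=y_{t,i}$, $\epsilon_t=e_{t,i}$, and $Z$ has rows $Z_1',\dots,Z_T'$. Let $\Sigma=Ee_te_t'$, $\sigma^2=\Sigma_{ii}$ and $\Gamma=EZ_tZ_t'$. We denote by $\hat\beta$ a least squares solution of (2).

An estimate $b$ is judged by its square error $\|b-\beta\|^2$ and by

$$\ell(b)=(b-\beta)'\Gamma(b-\beta).$$

As in Akaike (1969), $\sigma^2+\ell(b)$ is the one step mean square forecast error on an independent realization of the process. We call the expectation of $\ell$ the forecast risk.

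**2.1. Further notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The number of non-zero entries of $b$ is $\|b\|_0$. The vector $b_J$ agrees with $b$ on $J$ and is zero elsewhere. We write

$$\kappa=n/T,\qquad G=Z'Z,\qquad \hat\Gamma=G/T,\qquad I(x)=\tfrac12(x-1-\log x).$$

The projection on the column space of $Z$ is $\Pi$, and $I_n$ is the identity matrix.

## 3. The filtered estimator

Let $\tilde\beta$ be any estimator of $\beta$. It may use all equations and may be tuned on the data in any way. Split the dates into $H_1=\{1,\dots,\lfloor T/2\rfloor\}$ and the remainder $H_2$, and define

$$U(b)=\Big(\frac1{|H_1|}\sum_{t\in H_1}Z_t(Y_t-Z_t'b)\Big)'\Big(\frac1{|H_2|}\sum_{t\in H_2}Z_t(Y_t-Z_t'b)\Big).$$

This statistic estimates $\|\Gamma(b-\beta)\|^2$. It is a split sample version of the statistics used for signal detection by Ingster et al. (2010). Given $\tau,\delta,\eta>0$, the filtered estimator is

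$$\beta^F=\begin{cases}\tilde\beta&\text{if }\|\tilde\beta\|_0\le\delta n,\ \|\tilde\beta\|\le T\text{ and }U(\tilde\beta)\le\tau n/T,\\[2pt] \hat\beta-\eta Z'Y/T&\text{otherwise.}\end{cases} \tag{3}$$

**Assumptions.** For a constant $K\ge1$:

1. $\sum_{h\ge0}\|\mathbf B^h\|\le K$.
2. $e_t=f(g_t)$, where the $g_t$ are i.i.d. standard Gaussian vectors and $f$ is $\sqrt K$-Lipschitz. Moreover, $Ee_t=0$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

Let $\mathcal P_K$ be the class of models satisfying these assumptions, and let $\mathcal G_K$ be its subclass with Gaussian errors.

Assumption 1 is a quantitative form of stationarity. It implies $\|\beta\|\le K$. It also implies $p\le K$, since $\|\mathbf B^h\|\ge1$ for $h<p$. Assumption 2 covers Gaussian errors and, for example, linear transformations of independent uniform variables. The function $f$ is unknown. Neither assumption involves sparsity.

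**Theorem 1.** *For every $K$ there is $\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ there are $\delta,c,C>0$, depending only on $K$ and $\tau$, such that if*

$$C\log T\le n<T\qquad\text{and}\qquad T^{-2}\le\eta\le\tau n/T,$$

*then for every estimator $\tilde\beta$ and every model in $\mathcal P_K$:*

1. *Domination:* $E\big[\|\beta^F-\beta\|^2-\|\hat\beta-\beta\|^2\big]\le-c\,\eta\,n/T$.
2. *Fidelity:* $P\big(\beta^F\ne\tilde\beta,\ \|\tilde\beta\|_0\le\delta n,\ \|\tilde\beta-\beta\|^2\le\delta n/T\big)\le e^{-cn}$.
3. *Forecast risk:* $\{E\ell(\beta^F)\}^{1/2}\le\{E\ell(\hat\beta)\}^{1/2}+C\eta$.

Part 1 is a finite sample inequality with no remainder term. It covers dense models, as well as the coefficients of order $T^{-1/2}$ on which the argument of Leeb and Pötscher (2008) is built. It also holds when $\tilde\beta$ is badly tuned or based on the wrong groups. Summing over equations gives domination for the whole system. If $n$ is proportional to $T$ and $\eta=\tau n/T$, the gain per equation is bounded away from zero.

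Part 2 says that the filter almost never alters an estimate that is sparse and accurate. Part 3 says that for $\eta=T^{-2}$ any loss in forecast risk is negligible.

The gain in part 1 comes from the identity

$$E\big[(\hat\beta-\beta)'Z'Y\big]=E\|\Pi\epsilon\|^2. \tag{4}$$

Indeed, $Z(\hat\beta-\beta)=\Pi\epsilon$, so the variable on the left equals $\|\Pi\epsilon\|^2+\sum_t\epsilon_tZ_t'\beta$, and the last sum is a martingale. With fixed regressors, it has been known since Hoerl and Kennard (1970) that a little shrinkage helps on a bounded parameter set. Their argument uses the unbiasedness of least squares. Identity (4) singles out a direction that helps whatever the bias is.

## 4. The filtered adaptive group Lasso

Partition $\{1,\dots,n\}$ into groups $G_1,\dots,G_M$, and let $S$ be the union of the groups on which $\beta$ is not zero. Let $\beta^{or}$ be the least squares estimator that uses only the variables in $S$. We call $\tilde\beta$ *oracle efficient* if

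$$P(\tilde\beta_{S^c}=0)\to1\qquad\text{and}\qquad\sqrt T\,\|\tilde\beta-\beta^{or}\|\to_p0 .$$

Given an initial estimator $\beta^I$, the adaptive group Lasso minimizes

$$\|Y-Zb\|^2+\lambda_T\sum_{j=1}^M\frac{\|b_{G_j}\|}{\|\beta^I_{G_j}\|^{2}},\qquad\lambda_T=\frac{\sqrt T}{\log T}. \tag{5}$$

Groups with $\beta^I_{G_j}=0$ are excluded. Groups of size one give the adaptive Lasso.

**Theorem 2.** *Consider a sequence of models in $\mathcal P_K$ with $n<T$ and $T\to\infty$, and let $\tau,\delta,\eta$ be as in Theorem 1.*

1. *Inheritance: Suppose $n/\log T\to\infty$ and $|S|=o(n)$. If $\tilde\beta$ is oracle efficient, then $P(\beta^F=\tilde\beta)\to1$, so $\beta^F$ is oracle efficient.*
2. *Existence: Suppose $|S|$ is bounded and the norms of the active groups are bounded away from zero. If $\|\beta^I-\beta\|=O_p(T^{-1/3})$, the minimizer of (5) is oracle efficient. The Lasso with penalty $T^{2/3}\sum_j|b_j|$ is such an initial estimator.*

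Theorems 1 and 2 together give a single estimator, computed by convex programming, with two properties. It dominates least squares on all of $\mathcal P_K$, and it is oracle efficient at the sparse models in part 2. This holds throughout the range $\log T\ll n<T$. The conditions of part 2 are chosen for brevity, since part 1 carries over any other oracle result of this form.

**4.1. Some limitations.** There is no conflict with Leeb and Pötscher (2008), who keep $n$ fixed. As with all Stein-type results, the guarantee concerns the coefficient vector of an equation. It does not protect a single coefficient or justify oracle confidence intervals uniformly. The assumptions exclude unit roots and pervasive factors. The constants $\tau$ and $\delta$ in (3) depend on $K$, and we have not computed them.

## 5. Forecasting

Part 3 of Theorem 1 falls just short of domination. To use (4) for the forecast risk one would have to know $\Gamma$. In this section we obtain exact domination by a different method, for Gaussian errors and small $n/T$. Here $n$ is allowed to stay fixed as $T$ grows.

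**5.1. A filter based on the F statistic.** Let

$$\hat\sigma^2=\frac{\|Y-Z\hat\beta\|^2}{T-n},\qquad F(b)=\frac{\|Z(b-\hat\beta)\|^2}{n\hat\sigma^2}.$$

Put $\Lambda=\min(n,\kappa^{-1/2})$, $u_0=\Lambda\kappa$ and $A=\{\log(1/u_0)/32\}^{1/2}$. Draw a set $J$ of $\lceil n/2\rceil$ coordinates uniformly at random, independently of the data and of $\tilde\beta$. Define

$$\varphi(u)=(1+u/u_0)^{-n/16}\,e^{An\min(u,A)},\qquad h(b)=n^{-2}\varphi(\|b_J\|^2)\,b_J .$$

For $q>1$ set

$$\beta^{(q)}=\begin{cases}\tilde\beta&\text{if }\|\tilde\beta\|_0\le\delta n\text{ and }F(\tilde\beta)\le q,\\[2pt] \hat\beta-h(\hat\beta)&\text{otherwise.}\end{cases} \tag{6}$$

The correction $h$ is tiny. In the range considered below its norm is at most $1/(n\sqrt T)$. The first factor of $\varphi$ produces a Stein gain near the sparse vectors, and the second offsets the feedback bias away from them. Averaging over $J$ removes the randomization and, by convexity, does not increase the risk.

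**Theorem 3.** *Let $q>1$ and $\nu>0$. There is $\delta>0$, depending only on $q$ and $\nu$, with the following property. For every $K$ there are $n_0$ and $c>0$ such that if $n_0\le n\le cT$, then for every estimator $\tilde\beta$ and every model in $\mathcal G_K$:*

1. *Domination: If $q<2$, then $E\ell(\beta^{(q)})<E\ell(\hat\beta)$.*
2. *Maximal risk:* $E\ell(\beta^{(q)})\le\{\max(1,q-1)+\nu\}\sigma^2n/T$, *and* $|E\ell(\hat\beta)-\sigma^2n/T|\le\nu\sigma^2n/T$.
3. *Fidelity:*
$$P\big(\beta^{(q)}\ne\tilde\beta,\ \|\tilde\beta\|_0\le\delta n,\ \|Y-Z\tilde\beta\|^2\le\|\epsilon\|^2+\delta n\sigma^2\big)\le e^{-n\{I(q)-\nu\}}.$$

The estimator (6) does not depend on $K$. The last condition in part 3 asks that $\tilde\beta$ fit almost as well as the true coefficients. It always holds for $\beta^{or}$. It holds with probability tending to one for an oracle efficient estimator, because $\|Y-Zb\|^2=\|Y-Z\beta^{or}\|^2+\|Z(b-\beta^{or})\|^2$ whenever $b_{S^c}=0$.

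**5.2. The price of accurate selection.** The next result shows that no estimator has a better exponent than the one in part 3.

**Theorem 4.** *Let $K\ge1$, $\rho\ge1$ and $\nu>0$. There are $\delta,c>0$ and $n_0$ such that the following holds for $n_0\le n\le cT$. Suppose an estimator $\check\beta$ satisfies $E\ell(\check\beta)\le\rho\sigma^2n/T$ on all of $\mathcal G_{2K}$. Then at every model in $\mathcal G_K$ with $\|\beta\|_0\le\delta n$,*

$$P\big(\check\beta_j\ne0\text{ for some }j\text{ with }\beta_j=0\big)\ge e^{-n\{I(1+\rho)+\nu\}}.$$

To see that the bounds match, fix a large $n$ and a Gaussian model in which equation $i$ is sufficiently sparse, and apply (6) to the adaptive Lasso. By part 2 of Theorem 2 and part 3 of Theorem 3, the upper limit as $T\to\infty$ of its probability of selecting a wrong model is at most $e^{-n\{I(q)-\nu\}}$. For $q=1+\rho$, its maximal risk is at most $(\rho+\nu)\sigma^2n/T$. The best exponent at relative risk $\rho$ is therefore

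$$I(1+\rho)=\tfrac12\{\rho-\log(1+\rho)\}.$$

An estimator that dominates least squares satisfies the hypothesis of Theorem 4 with $\rho$ close to one. Letting $q\uparrow2$ in Theorem 3 then shows that the best exponent among such estimators is $I(2)=(1-\log2)/2$.

This locates the phenomenon of Leeb and Pötscher (2008). The maximal risk must exceed that of least squares once the selection error is pushed below roughly $e^{-0.153n}$. For fixed $n$ every consistent procedure eventually crosses this level. For growing $n$ consistency does not require crossing it.

## 6. Conclusion

In large VARs with a fixed stability margin and well conditioned, Gaussian-like errors, the oracle property can be had together with a uniform improvement on least squares. For the mean square error this holds whenever $\log T\ll n<T$. For the forecast risk we have proved it for Gaussian errors, large $n$ and small $n/T$, and have found the sharp trade-off with selection accuracy. We have not settled whether exact domination in forecast risk extends to every ratio $n/T<1$. There Theorem 1 gives it only up to a term of order $T^{-2}$ in the root risk. Integrated series also remain to be treated.

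## 7. Proofs (appendix)

Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. Put $d=\hat\beta-\beta$ and $a=Z'\epsilon/T$, so that $\hat\Gamma d=a$. Let $\mathcal F_t$ be generated by the errors up to date $t$.

We use three standard facts.

- An $r$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2r^2)}$.
- $P(\chi^2_n\ge xn)\le e^{-nI(x)}$ for $x>1$, and $P(\chi^2_n\le xn)\le e^{-nI(x)}$ for $x<1$.
- The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. The supremum of the modulus of a linear, bilinear or quadratic form over unit vectors is at most twice its maximum over such nets.

Let $\mathcal K$ be the union of the subspaces spanned by $\beta$ and at most $\delta n$ coordinate vectors. There are at most $(e/\delta)^{\delta n}$ of these subspaces, and $b-\beta\in\mathcal K$ whenever $\|b\|_0\le\delta n$.

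**Lemma 1.** *Let the model be in $\mathcal P_K$ and $n\le T$. Put $W=(y_{1-p}',\dots,y_T')'$ and $R=1+(\|Z\|+\|\epsilon\|)/\sqrt T$.*

*(i) The eigenvalues of $\operatorname{Cov}(W)$ are at least $c$, and those of $\Gamma$ lie in $[c,C]$.*

*(ii) Each moment of $R$ is bounded. For some $C_0=C_0(K)$, the event $\mathcal D=\{R\le C_0\}$ satisfies $P(\mathcal D^c)\le2e^{-cT}$.*

*(iii) If $|\phi(W)|\le CR^4$ and $\phi$ is $r$-Lipschitz on a set $\mathcal D'\subseteq\mathcal D$, then*

$$P\big(\mathcal D'\cap\{|\phi-E\phi|>x+CP(\mathcal D'^c)^{1/2}\}\big)\le2e^{-cx^2/r^2}.$$

*Proof.* The moving average representation gives $\|\Gamma\|\le K^3$. Given $\mathcal F_{-p}$, the stacked errors $e_{1-p},\dots,e_T$ are an invertible affine function of $W$, whose linear part has norm at most $1+\sum_l\|B_l\|\le1+K^2$. This bounds $\operatorname{Cov}(W)$ from below. Since the entries of $Z_1$ are distinct entries of $W$, (i) follows.

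By Assumptions 1 and 2 and Young's convolution inequality, $W$ is a $C$-Lipschitz function of $(g_t)_{t\le T}$. Truncating the moving average and passing to the limit, we get

$$P(|\phi(W)-E\phi(W)|>x)\le2e^{-cx^2/r^2} \tag{7}$$

for every globally $r$-Lipschitz $\phi$. Both $Z$ and $\epsilon$ are linear in $W$, with norms at most $C\|W\|$. Apply (7) to $u'Zv$ and $u'\epsilon$ for $u$ and $v$ in nets. This gives $P(R>C_0+x)\le2e^{-cT(1+x^2)}$, which proves (ii).

For (iii), extend $\phi$ from $\mathcal D'$ to a globally $r$-Lipschitz function, and truncate the extension at $\pm CC_0^4$. By (ii) and the Cauchy–Schwarz inequality, this changes the mean by at most $CP(\mathcal D'^c)^{1/2}$. Now apply (7). □

**Lemma 2.** *There are $c_1,C_1>0$, depending only on $K$, with the following property. For $0<\alpha\le c_1$ there are $\delta,c',C'>0$, depending only on $K$ and $\alpha$, such that if $C'\log T\le n\le T$, the following holds with probability at least $1-e^{-c'n}$: $R\le C_0$, $\|a\|^2\ge c_1\kappa$, and*

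$$c_1\|b-\beta\|^2-2\alpha\kappa\le U(b)\le C_1\|b-\beta\|^2+2\alpha\kappa\qquad\text{whenever }\|b\|_0\le\delta n. \tag{8}$$

*Proof.* Let $a_k$ and $\hat\Gamma_k$ be the averages of $Z_t\epsilon_t$ and $Z_tZ_t'$ over $H_k$. With $\Delta=\beta-b$,

$$U(b)=a_1'a_2+\Delta'(\hat\Gamma_1a_2+\hat\Gamma_2a_1)+\Delta'\hat\Gamma_1\hat\Gamma_2\Delta .$$

We first compute means. Let $m=|H_1|$ and let $u$ be a unit vector. The vectors $Z_t\epsilon_t$ are martingale differences. Hence

$$E\|a_k\|^2\le C\kappa,\qquad E\|a\|^2=\sigma^2\operatorname{tr}(\Gamma)/T\ge c\kappa,\qquad Ea_1'a_2=Eu'\hat\Gamma_1a_2=0 .$$

Furthermore,

$$E[\hat\Gamma_2\mid\mathcal F_m]-\Gamma=\frac1{|H_2|}\sum_{j=0}^{|H_2|-1}\mathbf B^j(Z_{m+1}Z_{m+1}'-\Gamma)(\mathbf B^j)'.$$

By (7), the $L^4$ norms of $u'\mathbf B^jZ_{m+1}$ and $\|Z_{m+1}\|$ are at most $C\|\mathbf B^j\|$ and $C\sqrt n$. For any $\mathcal F_m$-measurable vector $w$, Hölder's inequality therefore gives

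$$|Eu'(\hat\Gamma_2-\Gamma)w|\le C\frac{\sqrt n}{T}(E\|w\|^2)^{1/2}.$$

Taking $w=a_1$ and $w=\hat\Gamma_1u$ yields

$$|Eu'\hat\Gamma_2a_1|\le C\sqrt{\kappa/T},\qquad|Eu'(\hat\Gamma_1\hat\Gamma_2-\Gamma^2)u|\le C/\sqrt T .$$

Next we bound the fluctuations. On $\mathcal D$, the maps $a_k$ and $\hat\Gamma_k$ are bounded by $C$ and are $C/\sqrt T$-Lipschitz in $W$. Lemma 1(iii), applied to $\|a_k\|$, shows that

$$\mathcal D'=\mathcal D\cap\{\|a_1\|,\|a_2\|\le C\sqrt\kappa\}$$

satisfies $P(\mathcal D'^c)\le Ce^{-cn}$. On $\mathcal D'$, the functions $a_1'a_2$ and $\|a\|^2$ are $C\sqrt{\kappa/T}$-Lipschitz. The functions $u'\hat\Gamma_ja_k$ and $u'\hat\Gamma_1\hat\Gamma_2u$ are $C/\sqrt T$-Lipschitz. For large $C'$, the centering term in Lemma 1(iii) is negligible compared with $\alpha\kappa$. Thus each of the inequalities

$$|a_1'a_2|\le\alpha\kappa,\qquad\|a\|^2\ge c_1\kappa,$$

$$|u'(\hat\Gamma_1a_2+\hat\Gamma_2a_1)|\le\alpha\sqrt\kappa,\qquad|u'(\hat\Gamma_1\hat\Gamma_2-\Gamma^2)u|\le\alpha$$

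fails on $\mathcal D'$ with probability at most $2e^{-c\alpha^2n}$.

Nets for all the subspaces in $\mathcal K$ contain at most $(e/\delta)^{\delta n}9^{\delta n+1}$ points in total. For small $\delta$, a union bound gives, with the required probability and for all $\Delta\in\mathcal K$,

$$|U(b)-\Delta'\Gamma^2\Delta|\le\alpha\kappa+2\alpha\sqrt\kappa\|\Delta\|+2\alpha\|\Delta\|^2\le2\alpha\kappa+3\alpha\|\Delta\|^2 .$$

By Lemma 1(i), this implies (8) if $c_1$ is small enough. □

*Proof of Theorem 1.* Take $\alpha=\tau/4$, and let $\mathcal E$ be the event in Lemma 2. Write $v=Z'Y/T$ and $\beta^\eta=\hat\beta-\eta v$. We have $\|v\|\le CR^2$. Since $a=\hat\Gamma d=Z'\Pi\epsilon/T$, on $\mathcal E$

$$\|d\|\ge\|a\|/\|\hat\Gamma\|\ge c\sqrt\kappa,\qquad\|\Pi\epsilon\|^2/T\ge\|a\|^2/\|\hat\Gamma\|\ge c\kappa. \tag{9}$$

By (4) and (9), if $\tau_0$ is small,

$$E\big[\|\beta^\eta-\beta\|^2-\|d\|^2\big]=-\frac{2\eta}TE\|\Pi\epsilon\|^2+\eta^2E\|v\|^2\le-c\eta\kappa. \tag{10}$$

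On $\mathcal E$ we have $\|\beta^\eta-\beta\|\ge c\sqrt\kappa-C\tau\kappa$. If the filter accepts $\tilde\beta$ on $\mathcal E$, then (8) gives $\|\tilde\beta-\beta\|^2\le2\tau\kappa/c_1$. For small $\tau_0$, an estimate accepted on $\mathcal E$ is therefore better than $\beta^\eta$ under both losses. Off $\mathcal E$, an accepted estimate has both losses bounded by $CT^2$. Hence

$$\|\beta^F-\beta\|^2\le\|\beta^\eta-\beta\|^2+CT^21_{\mathcal E^c},\qquad\ell(\beta^F)\le\ell(\beta^\eta)+CT^21_{\mathcal E^c}. \tag{11}$$

If the constant in $n\ge C\log T$ is large enough, then $T$ is large and $CT^2P(\mathcal E^c)\le T^{-4}$. Since $\eta\kappa\ge T^{-3}$, part 1 follows from (10) and (11). Part 3 follows from (11), Minkowski's inequality and $\eta\ge T^{-2}$.

For part 2, decrease $\delta$ so that $C_1\delta\le\tau/2$. Suppose that $\mathcal E$ occurs, $\|\tilde\beta\|_0\le\delta n$ and $\|\tilde\beta-\beta\|^2\le\delta\kappa$. Then $U(\tilde\beta)\le\tau\kappa$ by (8), and $\|\tilde\beta\|\le K+1\le T$. So the filter accepts. □

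*Proof of Theorem 2.* In both parts $|S|=o(T)$. Lemma 1(iii) and a net show that the $S\times S$ block of $\hat\Gamma-\Gamma$ tends to zero in operator norm, in probability. Since $E\|a_S\|^2\le C|S|/T$, we get $\|\beta^{or}-\beta\|^2=O_p(|S|/T)$. In part 1 it follows that $\|\tilde\beta-\beta\|^2=o_p(n/T)$, and part 2 of Theorem 1 applies.

For part 2, let $b^\circ$ minimize (5) among the vectors supported on $S$. The weights of the active groups are $O_p(1)$, so the first order conditions give

$$\|b^\circ-\beta^{or}\|=O_p(\lambda_T/T)=o_p(T^{-1/2}).$$

We have $\|Z'(Y-Zb^\circ)\|=O_p(T)$. The penalty coefficients of the inactive groups are all at least of order $\lambda_TT^{2/3}$ in probability, which is of larger order than $T$. With probability tending to one, $b^\circ$ therefore satisfies the Karush–Kuhn–Tucker conditions of (5), strictly so on the inactive groups. All minimizers have the same fitted values, so all are supported on $S$ and equal $b^\circ$.

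It remains to treat the initial Lasso. By Lemma 1(iii) and a union bound, the largest entries of $a$ and of $\hat\Gamma-\Gamma$ are $O_p(\sqrt{\log T/T})$. Let $\Delta=\beta^I-\beta$. Comparing the Lasso objective at $\beta^I$ and at $\beta$ gives, with probability tending to one,

$$\Delta'\hat\Gamma\Delta\le\tfrac12T^{-1/3}\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).$$

Hence $\|\Delta\|_1\le4\sqrt{|S|}\,\|\Delta\|$, and so $\Delta'\hat\Gamma\Delta\ge(c-o_p(1))\|\Delta\|^2$. Therefore $\|\Delta\|=O_p(T^{-1/3})$. □

From now on the errors are Gaussian. Let $L$ be the $T\times T$ lag matrix, with ones just below the diagonal. Define

$$x_t=\Gamma^{-1/2}Z_t/\sqrt T,\qquad X=\sum_tx_tx_t',\qquad s=\sum_tx_t\epsilon_t/\sigma,\qquad\xi=X^{-1}s=\sqrt T\,\Gamma^{1/2}d/\sigma .$$

Thus $\ell(\hat\beta)=\sigma^2\|\xi\|^2/T$. For $\theta>0$, let $\mathcal E_\theta$ be the part of $\mathcal D$ on which

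$$\|\hat\Gamma-\Gamma\|\le\theta,\qquad\big|\|\epsilon\|^2/T-\sigma^2\big|\le\theta,\qquad\max_{0\le k<T}\|\epsilon'L^kZ\|/T\le\theta .$$

**Lemma 3.** *Let the model be in $\mathcal G_K$ and let $\theta$ be sufficiently small. There is $c_\theta\in(0,\theta]$, depending only on $K$ and $\theta$, such that for $\kappa\le c_\theta$ and large $T$:*

*(i) For each fixed $k$, $E\|G^{-1}\|^k$ is bounded once $T$ is large enough.*

*(ii) $P(\mathcal E_\theta^c)\le e^{-c_\theta T}$. On $\mathcal E_\theta$, each of $\|d\|$, $\|\Pi\epsilon\|/\sqrt T$ and $|\hat\sigma^2-\sigma^2|$ is at most $C\theta$.*

*(iii) On an enlarged probability space there are vectors $\zeta$ and $\omega$, each distributed as $N(0,I_n)$, such that on $\mathcal E_\theta$*

$$\|s-\zeta\|+\|\xi-\zeta\|\le C\sqrt\theta\,(\|\zeta\|+\|\omega\|).$$

*Proof.* (i) Let $\bar Z$ consist of the $m=\lfloor T/p\rfloor$ rows $Z_p',Z_{2p}',\dots$. Its entries are distinct entries of $W$. By Lemma 1(i), $\bar Z$ is distributed as $\sqrt c$ times a matrix of independent standard Gaussians plus an independent matrix.

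Condition on the second matrix and on all columns of the first but one. The squared distance from the remaining column of $\bar Z$ to the span of the others is then stochastically at least $c\chi^2_{m-n+1}$. The trace of $(\bar Z'\bar Z)^{-1}$ is the sum of the reciprocals of these $n$ squared distances, and it bounds $\|G^{-1}\|$. Minkowski's inequality proves (i).

(ii) For unit $u$, the variables $u'(\hat\Gamma-\Gamma)u$, $\|\epsilon\|^2/T-\sigma^2$ and $\epsilon'L^kZu/T$ have mean zero. They are $C/\sqrt T$-Lipschitz on $\mathcal D$. Apply Lemma 1(iii), with a union bound over $k$ and over $9^n$ net points. The remaining claims follow from $\hat\Gamma d=a$ and $\Pi\epsilon=Zd$.

(iii) We complete the quadratic variation to a constant, a classical device in martingale limit theory (see Bolthausen, 1982). Choose $\theta'=C\theta$ so that $\|X-I_n\|\le\theta'$ on $\mathcal E_\theta$. Put $\bar x_t=x_t$ if $\|\sum_{j\le t}x_jx_j'\|\le1+\theta'$, and $\bar x_t=0$ otherwise. These vectors are predictable. Let $\bar X=\sum_t\bar x_t\bar x_t'$, take $\omega\sim N(0,I_n)$ independent of the data, and set

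$$\zeta=(1+\theta')^{-1/2}\Big\{\sum_t\bar x_t\epsilon_t/\sigma+\big((1+\theta')I_n-\bar X\big)^{1/2}\omega\Big\}.$$

For every $u$, the process

$$\exp\Big\{\sum_{j\le t}\big(\mathrm i\,u'\bar x_j\epsilon_j/\sigma+(u'\bar x_j)^2/2\big)\Big\}$$

is a bounded martingale with mean one. Integrating out $\omega$ first, we obtain $Ee^{\mathrm iu'\zeta}=e^{-\|u\|^2/2}$. On $\mathcal E_\theta$ we have $\bar x_t=x_t$ for all $t$, and the stated bound follows. □

The next lemma is the counterpart of (10) for the forecast risk.

**Lemma 4.** *Let $\delta\le1/8$, let $\theta$ be sufficiently small, and put $D=T\min_{\|b\|_0\le\delta n}\|b-\beta\|^2$. If $n$ and $1/\kappa$ are large enough, depending on $K$ and $\theta$, then $\|h\|\le1/(n\sqrt T)$, and on $\mathcal G_K$*

$$E\ell(\hat\beta)-E\ell(\hat\beta-h(\hat\beta))\ge\frac c{nT}\,4^{-\delta n}e^{-C(n+D)/\Lambda}-T^Ce^{-c_\theta T/2}.$$

*Proof.* Since $u_0\le\sqrt\kappa$, we may take $A$ as large as we wish. The function

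$$A\min(u,A)-\tfrac1{32}\log(1+u/u_0)$$

is convex on $[0,A]$, non-positive at both ends of this interval, and decreasing beyond it. So it is non-positive everywhere. For $n\ge32$ this gives $\varphi(u)\le(1+u/u_0)^{-1}$. Hence

$$\varphi\le1,\qquad u\varphi(u)\le u_0\le n^2/T,\qquad\|h\|^2\le\varphi/(n^2T). \tag{12}$$

Here and below, $h$ is evaluated at $\hat\beta$ and $\varphi$ at $u=\|\hat\beta_J\|^2$.

Put $H=ZG^{-1}$, $M=I_T-\Pi$ and $V=H\Gamma h$. Since $d=H'\epsilon$,

$$\ell(\hat\beta)-\ell(\hat\beta-h)=2\epsilon'V-h'\Gamma h .$$

Let $\gamma$ be the $i$th column of $\Sigma$ divided by $\sigma^2$. Condition on $J$, on $Z_1$ and on the vectors $e_t-\gamma\epsilon_t$, $1\le t\le T$. Then $\epsilon\sim N(0,\sigma^2I_T)$ and

$$Z=Z^0+\sum_{k\ge1}L^k\epsilon\,\psi_k',\qquad\psi_k=\mathbf B^{k-1}(\gamma',0')',\qquad\sum_k\|\psi_k\|\le C,$$

where $Z^0$ is fixed. Gaussian integration by parts gives $E\epsilon'V=\sigma^2E\operatorname{div}V$, where the divergence is taken with respect to $\epsilon$. We justify this step after computing the divergence.

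A dot denotes the derivative in a direction $x\in\mathbb R^T$. We have

$$\dot Z=\sum_kL^kx\psi_k',\qquad\dot H=M\dot ZG^{-1}-H\dot Z'H,\qquad\dot d=H'x+G^{-1}\dot Z'M\epsilon-H'\dot Zd .$$

Taking the trace of the map $x\mapsto\dot H\Gamma h+H\Gamma(\nabla h)\dot d$ gives

$$\operatorname{div}V=\sum_k\operatorname{tr}(ML^k)\,\psi_k'G^{-1}\Gamma h-\sum_k(H\Gamma h)'L^kH\psi_k+\operatorname{tr}\{(\nabla h)\Omega\}, \tag{13}$$

where

$$\Omega=G^{-1}\Gamma+\sum_kG^{-1}\psi_k\,\epsilon'ML^kH\Gamma-\sum_k(\psi_k'd)\,H'L^kH\Gamma .$$

Moreover, $\nabla h=n^{-2}(\varphi P_J+2\varphi'\hat\beta_J\hat\beta_J')$, where $P_J$ is the coordinate projection on $J$. Its norm is at most $T^C$. So $\|V\|$ and all partial derivatives of $V$ are bounded by $T^C$ times a fixed polynomial in $R$ and $\|G^{-1}\|$.

To justify the integration by parts, multiply $V$ by $\chi(\lambda_{\min}(G)/r)$, where $\chi$ is Lipschitz, vanishes on $[0,1]$ and equals one on $[2,\infty)$. The derivative of the cutoff contributes only where $\lambda_{\min}(G)\le2r$, and there $1/r\le2\|G^{-1}\|$. By Lemmas 1(ii) and 3(i) and dominated convergence, its contribution vanishes as $r\to0$. The same moment bounds show that $\mathcal E_\theta^c$ contributes at most $T^Ce^{-c_\theta T/2}$, in absolute value, to $E[2\sigma^2\operatorname{div}V-h'\Gamma h]$.

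Now work on $\mathcal E_\theta$. Since $\operatorname{tr}L^k=0$, we have $|\operatorname{tr}(ML^k)|=|\operatorname{tr}(\Pi L^k)|\le n$. The two sums in (13) are therefore bounded in absolute value by

$$Cn\|h\|/T=C\varphi\sqrt u/(nT).$$

Next,

$$\|\epsilon'ML^kZ\|\le\|\epsilon'L^kZ\|+\|\Pi\epsilon\|\,\|Z\|\le C\theta T,$$

and $\|d\|\le C\theta$. Hence $\|T\Omega-I_n\|\le C\theta\le1/10$. We also have $u\le(K+1)^2<A$, so

$$\frac{2u\varphi'}\varphi=-\frac n8\,\frac u{u_0+u}+2Anu .$$

It follows that

$$\operatorname{tr}\{(\nabla h)\Omega\}\ge\frac\varphi{nT}\Big(\frac{0.9}2-\frac{1.1}8+1.8Au\Big)\ge\frac\varphi{nT}(0.3+Au).$$

Consequently, once $A\ge5C^2$,

$$\operatorname{div}V\ge\frac\varphi{nT}\big(0.3+Au-C\sqrt u\big)\ge\frac\varphi{4nT}.$$

Together with (12), this gives $2\sigma^2\operatorname{div}V-h'\Gamma h\ge c\varphi/(nT)$ on $\mathcal E_\theta$ for large $n$.

It remains to bound $E[\varphi1_{\mathcal E_\theta}]$ from below. Let $b$ attain the minimum defining $D$. The set $J$ misses the support of $b$ with probability

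$$\prod_{0\le j<\|b\|_0}\frac{n-|J|-j}{n-j}\ge4^{-\delta n}.$$

Independently of this, the event $\mathcal E_\theta\cap\{\|d\|^2\le C\kappa\}$ has probability at least $1/2$, because $E\|a\|^2\le C\kappa$. When both events occur, $u\le\|\hat\beta-b\|^2\le C(n+D)/T$, and so

$$\varphi\ge e^{-nu/(16u_0)}=e^{-Tu/(16\Lambda)}\ge e^{-C(n+D)/\Lambda}. \qquad\square$$

*Proof of Theorem 3.* The constants are chosen in the following order. First comes a small $\alpha$, depending on $q$ and $\nu$. Then comes $\delta\le\min(\alpha,1/8)$, depending on $\alpha$. Then comes $\theta$, depending also on $K$. Finally $n$ and $1/\kappa$ are taken large, which makes $\Lambda$ and $T$ large. The constants in $O(\alpha)$ depend only on $q$.

Let $\mathcal H$ be the event on which

$$\big|\|\zeta\|^2-n\big|\le\alpha n,\qquad\|\omega\|\le2\sqrt n,\qquad|\zeta'v|\le\alpha\sqrt n\,\|v\|\quad\text{for all }v\in\Gamma^{1/2}\mathcal K .$$

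Apply Gaussian concentration to the norm of the projection of $\zeta$ on each of the subspaces. For small $\delta$, a union bound gives $P(\mathcal H^c)\le e^{-c_0n}$, where $c_0$ depends only on $\alpha$. Decrease $\delta$ so that $\delta\log4\le c_0/4$. Choose $\theta$ so that the factor $C\sqrt\theta$ in Lemma 3(iii) is at most $\alpha/4$. On $\mathcal E_\theta\cap\mathcal H$ we then have $\|\xi-\zeta\|\le\alpha\sqrt n$.

Let $\mathcal A$ be the event that (6) accepts $\tilde\beta$, and put $\tilde\xi=\sqrt T\,\Gamma^{1/2}(\tilde\beta-\beta)/\sigma$. For small $\theta$, on $\mathcal A\cap\mathcal E_\theta$,

$$\tilde\xi\in\Gamma^{1/2}\mathcal K,\qquad\|\tilde\xi-\xi\|^2\le(q+\alpha)n. \tag{14}$$

If $\mathcal H$ also occurs, then $\|\tilde\xi\|\le(3+\sqrt{q+1})\sqrt n$ and $|\xi'\tilde\xi|\le2\alpha\sqrt n\|\tilde\xi\|$. Hence

$$\|\tilde\xi\|^2=\|\tilde\xi-\xi\|^2-\|\xi\|^2+2\xi'\tilde\xi\le\{q-1+O(\alpha)\}n. \tag{15}$$

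On $\mathcal E_\theta\cap\mathcal H$, both $\ell(\hat\beta)$ and $\ell(\hat\beta-h)$ equal $\{1+O(\alpha)\}\sigma^2\kappa$.

Now consider the exceptional events. By (14) and Lemma 3(iii), the losses of $\hat\beta$ and $\beta^{(q)}$, restricted to $\mathcal E_\theta$, have $L^2$ norms of order $\kappa$. On $\mathcal A$ we always have $\|\tilde\beta-\hat\beta\|^2\le qn\hat\sigma^2\|G^{-1}\|$. By Lemmas 1(ii) and 3, the event $\mathcal E_\theta^c$ therefore contributes at most $T^Ce^{-c_\theta T/2}$ to each risk. These bounds and (15) prove part 2.

For part 1, let $q<2$ and take $\alpha$ small. By (15), an estimate accepted on $\mathcal E_\theta\cap\mathcal H$ has a smaller loss than $\hat\beta-h$. The Cauchy–Schwarz inequality gives

$$E\ell(\beta^{(q)})-E\ell(\hat\beta-h)\le C\kappa\,P(\mathcal A\cap\mathcal E_\theta\cap\mathcal H^c)^{1/2}+T^Ce^{-c_\theta T/2}. \tag{16}$$

We compare this with the gain in Lemma 4,

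$$\mathsf g=\frac c{nT}\,4^{-\delta n}e^{-C(n+D)/\Lambda}.$$

Since $D\le K^2T$, the two terms $T^Ce^{-c_\theta T/2}$ from Lemma 4 and (16) sum to less than $\mathsf g/2$ when $\Lambda$ and $1/\kappa$ are large. It remains to show that the first term in (16) is at most $\mathsf g/2$.

On $\mathcal A$ we have $\|\tilde\xi\|^2\ge cD$. By (14) and Lemma 3(iii), there are therefore $c_2,C_2>0$ such that $P(\mathcal A\cap\mathcal E_\theta)\le2e^{-c_2D}$ whenever $D\ge C_2n$. Increase $C_2$ so that $c_2C_2\ge8$.

- If $D\le C_2n$, the ratio of the first term in (16) to $\mathsf g$ is at most $Cn^2\exp(-c_0n/4+Cn/\Lambda)$.
- If $D>C_2n$, the ratio is at most $Cn^2\exp(-n-c_2D/4+CD/\Lambda)$.

Both bounds are below $1/2$ for large $n$ and $\Lambda$. This proves part 1.

For part 3, note that $\|Z(b-\hat\beta)\|^2=\|Y-Zb\|^2-\|Y-Z\hat\beta\|^2$ for every $b$. On the event in part 3 we therefore have

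$$qn\hat\sigma^2<\|Zd\|^2+\delta n\sigma^2 .$$

On $\mathcal E_\theta$, with $\theta$ small, this forces $\|\xi\|^2\ge(q-2\alpha)n$. By Lemma 3(iii), either $\|\omega\|^2\ge n/\alpha$, or $\|\zeta\|^2\ge q_\alpha n$ with

$$q_\alpha=\big(\sqrt{q-2\alpha}-\sqrt\alpha\big)^2/(1+\alpha)^2 .$$

The probability in part 3 is thus at most $e^{-nI(q_\alpha)}+e^{-nI(1/\alpha)}+e^{-c_\theta T}$. As $\alpha\to0$ we have $q_\alpha\to q$ and $I(1/\alpha)\to\infty$. Taking $n$ and $1/\kappa$ large completes the proof. □

*Proof of Theorem 4.* The proof is a change of measure in the spirit of Brown and Low (1996). Choose $r>\rho$ with $I(1+r)\le I(1+\rho)+\nu/2$. Then choose $\delta$ with $(1-2\delta)r>\rho$. The terms $o(1)$ and $o_p(1)$ below refer to $n\to\infty$ and $\kappa\to0$, and they are uniform over the models involved.

Fix a model in $\mathcal G_K$ with law $P$ and $\|\beta\|_0\le\delta n$. Let $g$ be $N(0,I_n)$ conditioned on $\|g\|^2\le2n$. Put $\Delta_g=\sigma\sqrt{r/T}\,\Gamma^{-1/2}g$. Add $\gamma\Delta_g'$ to the matrix $(B_1,\dots,B_p)$, with $\gamma$ as in the proof of Lemma 4, and leave $\Sigma$ unchanged. Equation $i$ then has coefficients $\beta+\Delta_g$.

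The new companion matrix $\mathbf B_g$ satisfies $\varrho=\|\mathbf B_g-\mathbf B\|\le C\sqrt\kappa$. Expanding its powers gives

$$\sum_j\|\mathbf B_g^j-\mathbf B^j\|\le\frac{K^2\varrho}{1-K\varrho}.$$

So the new model lies in $\mathcal G_{2K}$, and its covariance matrix satisfies $\|\Gamma_g-\Gamma\|\le C\sqrt\kappa$. Let $Q$ be the mixture over $g$ of the stationary laws.

Let $\mathcal B$ be the event in the theorem, defined by the zeros of the original $\beta$. On $\mathcal B^c$, the vector $\Gamma^{1/2}(\check\beta-\beta)$ lies in a fixed subspace of dimension at most $\delta n$. The squared distance from $g$ to this subspace is at least $(1-2\delta)n$ with probability $1-o(1)$. When both events occur, the loss of $\check\beta$ in model $g$ is at least $(1-o(1))(1-2\delta)r\sigma^2\kappa$. The assumed risk bound and Markov's inequality give

$$Q(\mathcal B)\ge1-\frac\rho{(1-2\delta)r}-o(1), \tag{17}$$

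which is bounded away from zero.

Next we bound $dQ/dP$. Compute $X$ and $s$ with the parameters of the original model, so that $\epsilon$ stands for $Y-Z\beta$. Conditionally on $Z_1$, the likelihood ratio of model $g$ is $\exp(\sqrt r\,g's-r\,g'Xg/2)$. The ratio of the densities of $Z_1$ is at most $\exp\{C\sqrt\kappa(n+\|Z_1\|^2)\}$. The density of $g$ is at most twice the standard Gaussian density. Integrating over $g$, we obtain

$$\log\frac{dQ}{dP}\le\log2+C\sqrt\kappa\,(n+\|Z_1\|^2)-\frac12\log\det(I_n+rX)+\frac r2\,s'(I_n+rX)^{-1}s .$$

Apply Lemma 3 in model $g$, with $\theta$ arbitrarily small, and use $\|\Gamma_g-\Gamma\|=o(1)$. Under $Q$ this gives

$$\|X-I_n\|=o_p(1),\qquad\|s-\sqrt r\,g-\zeta\|=o_p(\sqrt n),$$

where $\zeta\sim N(0,I_n)$ given $g$. Hence $\|s\|^2=(1+r+o_p(1))n$. Since also $\|Z_1\|^2=O_p(n)$,

$$\log\frac{dQ}{dP}\le n\{I(1+r)+o_p(1)\}\qquad\text{under }Q .$$

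It follows that

$$P(\mathcal B)\ge e^{-n\{I(1+r)+\nu/4\}}\{Q(\mathcal B)-o(1)\}.$$

By (17) and the choice of $r$, the right-hand side is at least $e^{-n\{I(1+\rho)+\nu\}}$ when $n$ and $1/\kappa$ are large. □
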